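# A Short Proof of Consistency for Sample Average Approximations in Optimal Control with Uncertain Cost

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper concerns the minimization of an expected cost over the initial states and controls of a deterministic nonlinear system, subject to compact convex constraints. Phelps, Royset and Gong showed that, under boundedness and smoothness assumptions on the data, the sample average approximation of this problem is almost surely consistent in the sense of Polak. We give a short, self-contained proof under the same assumptions, in which the sample affects the argument only through values of the objective. A partition of the parameter space gives convergence of these values, and a difference quotient carries it over to the optimality functions. No adjoint equation, gradient representation or epigraphical law of large numbers is needed. The proof also shows that the objectives and the optimality functions converge uniformly on the whole admissible set, which need not be compact.

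## I. INTRODUCTION

In this paper we study an optimal control problem whose cost depends on a random parameter and whose dynamics do not. A standard numerical approach replaces the expected cost by its average over an independent sample. Since algorithms for the sampled problem generally find only stationary points, one must show that both the objective and a measure of stationarity are well approximated. Polak's notion of a consistent approximation [2, Section 3.3] combines these two requirements.

Phelps, Royset and Gong established almost sure consistency in [1, Theorem 2]. Their proof shows that solutions of parameterized differential equations are measurable, represents the gradient through an adjoint equation, and interchanges this gradient with the expectation. It then applies a strong law to the gradient and uses the epigraphical strong law of [3] twice. The journal version [4] extends the gradient-based analysis to uncertain dynamics.

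Later work shortens the last step by bounding the error in a stationarity measure by the error in the gradient [5], [6]. That route still requires constructing the gradient, showing that it is measurable in the parameter and continuous in the control, and proving a law of large numbers for it. Uniform estimates are known for control-affine systems with uncertain dynamics. They are obtained on a compact set of controls supplied by a strongly convex regularizer [5], [7], or through compactness of the time-integrated controls [8].

We prove the theorem of [1] in two steps, using Assumptions 1–3 of that paper.

1. The parameter enters only through the running cost, which is a continuous function on a compact finite-dimensional set. Hence one countable partition of the parameter space approximates the cost of all controls at once. Uniform convergence of the objectives follows from the convergence of the frequencies of the cells.
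2. Difference quotients of the cost converge uniformly in the control, the feasible direction and the parameter. Hence, up to an error that does not depend on the sample, the optimality function is determined by values of the objective.

Beyond elementary analysis, the proof uses only Gronwall's inequality, the solvability of linear differential equations, and the strong law for indicator variables. The second step also gives the existence of the derivatives and the continuity of the optimality functions, so no lemma of [1] is assumed. We do not treat the uncertain dynamics of [4].

Both steps adapt classical ideas. The first is an instance of Ranga Rao's uniform law for equicontinuous classes [9], which we prove directly by Scheffé's argument [10]. Tian and Royset [11] also exploit separability of a family of integrands, for finite-dimensional decisions. The second is the argument behind Landau's inequality between a function and its derivatives [12]. Davis and Drusvyatskiy [13] likewise pass from function values to first-order information for weakly convex sample averages. The contribution here is to combine these ideas so that the gradient analysis becomes unnecessary.

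Section II states the problem and the assumptions. Section III treats the objectives and Section IV the optimality functions. Section V proves the main theorem, and Section VI applies it to sequences without accumulation points. The Appendix contains routine bounds and two examples concerning the assumptions.

## II. FORMULATION OF THE CONTROL PROBLEM

We work in the Hilbert space $H_2=\mathbb R^n\times L_2^m[0,1]$, whose elements are written $\eta=(\xi^\eta,u^\eta)$. Let $\Xi\subset\mathbb R^n$ and $U\subset\mathbb R^m$ be nonempty, compact and convex. The admissible set is

$$H=\{(\xi,u)\in H_2:\ \xi\in\Xi,\ u(t)\in U\text{ for almost every }t\}.$$

We always choose representatives with $u(t)\in U$ for every $t$. The set $H$ is bounded and convex. It is closed because $L_2$-convergent sequences have subsequences that converge almost everywhere. Thus it is a complete separable metric space. For $\varphi:H\to\mathbb R$ we write $\|\varphi\|_\infty=\sup_H|\varphi|$.

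Fix $\rho_1>\max_{\xi\in\Xi}\|\xi\|$ and $\rho_2>\max_{v\in U}\|v\|$, and put

$$H^0=\{(\xi,u)\in H_2:\|\xi\|<\rho_1,\ \|u\|_\infty<\rho_2\},\qquad V=\{v\in\mathbb R^m:\|v\|<\rho_2\}.$$

Let $(\Omega,\Sigma,P)$ be a probability space, and let $x^\eta$ solve

$$\dot x(t)=h(x(t),u^\eta(t)),\qquad x(0)=\xi^\eta. \tag{1}$$

Define

$$z(\eta,\omega)=\int_0^1 r(x^\eta(t),u^\eta(t),t,\omega)\,dt,\qquad \tilde G(\eta,\omega)=G(z(\eta,\omega)).$$

**Problem $B$:** Minimize $J(\eta)=\mathbb E^P[\tilde G(\eta,\omega)]$ over $\eta\in H$.

The following are Assumptions 1–3 of [1], with the Lipschitz constants of $h$ and $r$ merged into one constant $K$. We write $q=(x,v)$, and a subscript $q$ denotes the derivative in this pair.

**Assumption 1.** There is a compact set $X_0\subset\mathbb R^n$ such that, for every $\eta\in H^0$, equation (1) has a unique solution on $[0,1]$, and this solution stays in $X_0$.

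We put $W=X_0\times V$. This set is not assumed to be convex.

**Assumption 2.** The function $h$ is continuously differentiable on $W$, and both $h$ and $h_q$ are $K$-Lipschitz there.

**Assumption 3.** The function $r(q,t,\omega)$ is continuously differentiable in $(q,t)\in W\times[0,1]$, measurable in $\omega$, and uniformly bounded, say $|r|\le R$. For every $t$ and $\omega$, both $r(\cdot,t,\omega)$ and $r_q(\cdot,t,\omega)$ are $K$-Lipschitz on $W$. The function $G:\mathbb R\to\mathbb R$ is continuously differentiable and $L_G$-Lipschitz.

Uniform boundedness means a single bound $R$, since with a bound depending on $t$ the objective can be infinite (Example 1). Assumption 4 of [1], which concerns $r_x$ as a function of $\omega$, will not be needed.

## III. APPROXIMATION OF THE OBJECTIVE FUNCTIONAL

Let $\omega_1,\omega_2,\dots$ be independent with distribution $P$, and let $P_M$ be the empirical measure of the first $M$ points.

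**Problem $B^M$:** Minimize $J^M(\eta)=\frac1M\sum_{i=1}^M\tilde G(\eta,\omega_i)$ over $\eta\in H$.

To treat both problems together, we write $J_\mu(\eta)=\mathbb E^\mu[\tilde G(\eta,\omega)]$ for any probability measure $\mu$ on $(\Omega,\Sigma)$. Then $J=J_P$ and $J^M=J_{P_M}$. Theorem 1 shows that these expectations are defined.

### A. Preliminary Results

**Definition 1.** The functions $J^M$ *epiconverge* to $J$ on $H$ if, for each $\eta\in H$, we have $\liminf_M J^M(\eta_M)\ge J(\eta)$ for every sequence $\eta_M\to\eta$ in $H$, and $J^M(\eta_M)\to J(\eta)$ for at least one such sequence.

**Lemma 1.** Let Assumptions 1–3 hold.

i) There is a constant $L$ such that, for all $\eta,\eta'\in H$, $t\in[0,1]$ and $\omega\in\Omega$,

$$\|x^{\eta'}(t)-x^\eta(t)\|\le L\|\eta'-\eta\|_{H_2},\qquad |\tilde G(\eta',\omega)-\tilde G(\eta,\omega)|\le L\|\eta'-\eta\|_{H_2}.$$

ii) The derivatives $h_q$ and $r_q$ are bounded on $W$, uniformly in $t$ and $\omega$.

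*Proof.* See the Appendix. ∎

### B. Uniform Convergence of $J^M$ to $J$

**Theorem 1.** Let Assumptions 1–3 hold. Then $\tilde G(\eta,\cdot)$ is bounded and measurable for every $\eta\in H$, and $\|J^M-J\|_\infty\to0$ almost surely.

*Proof.* We have $|\tilde G|\le C_G:=\max_{[-R,R]}|G|$. Let $S$ be the compact set $X_0\times U\times[0,1]$, and define a pseudometric on $\Omega$ by

$$d(\omega,\omega')=\max_{(x,v,t)\in S}|r(x,v,t,\omega)-r(x,v,t,\omega')|.$$

Since the state does not depend on the parameter,

$$|\tilde G(\eta,\omega)-\tilde G(\eta,\omega')|\le L_G\,d(\omega,\omega')\qquad\text{for all }\eta\in H. \tag{2}$$

Every subset of the separable space $C(S)$ is separable, so $\Omega$ contains a $d$-dense sequence $a_1,a_2,\dots$. Each $d(\cdot,a_k)$ is measurable, being a supremum over a countable dense subset of $S$.

Fix $\delta>0$. Let $A_k$ be the set of $\omega$ for which $k$ is the least index with $d(\omega,a_k)\le\delta$. These sets form a measurable partition of $\Omega$ that does not depend on $\eta$. By (2), the step function equal to $\tilde G(\eta,a_k)$ on $A_k$ is within $L_G\delta$ of $\tilde G(\eta,\cdot)$. As $\delta$ is arbitrary, $\tilde G(\eta,\cdot)$ is measurable. Integrating the step function against $P_M$ and $P$ gives

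$$\|J^M-J\|_\infty\le 2L_G\delta+C_G\sum_k|P(A_k)-P_M(A_k)| =2L_G\delta+2C_G\sum_k\big(P(A_k)-P_M(A_k)\big)^+ ,$$

where the equality holds because both measures have mass one.

By the strong law of large numbers, almost surely every term of the last sum tends to zero. The $k$th term is at most $P(A_k)$, so the sum tends to zero by dominated convergence. Taking $\delta=1,\frac12,\frac13,\dots$ completes the proof. ∎

## IV. OPTIMALITY CONDITIONS

**Definition 2.** [2] An *optimality function* for a minimization problem on $H$ is an upper semicontinuous function $H\to(-\infty,0]$ that vanishes at every local minimizer.

For $\eta,\eta'\in H$ and $\lambda\in[0,1]$, put $\eta_\lambda=\eta+\lambda(\eta'-\eta)\in H$. For $\varphi:H\to\mathbb R$, the difference quotient and the directional derivative are

$$\Delta_\lambda\varphi(\eta,\eta')=\frac{\varphi(\eta_\lambda)-\varphi(\eta)}{\lambda},\qquad D\varphi(\eta;\eta'-\eta)=\lim_{\lambda\downarrow0}\Delta_\lambda\varphi(\eta,\eta').$$

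The next lemma is the only place where we differentiate the dynamics.

**Lemma 2.** Let Assumptions 1–3 hold. Then $D\tilde G(\eta;\eta'-\eta;\omega)$ exists for all $\eta,\eta'\in H$ and $\omega\in\Omega$. Moreover, there are numbers $\epsilon(\lambda)$, independent of $\eta,\eta',\omega$ and tending to zero as $\lambda\downarrow0$, such that

$$|\Delta_\lambda\tilde G(\eta,\eta',\omega)-D\tilde G(\eta;\eta'-\eta;\omega)|\le\epsilon(\lambda),\qquad 0<\lambda\le1. \tag{3}$$

*Proof.* All $O(\cdot)$ bounds below are uniform in $\eta,\eta',t,\omega$ and $\lambda\in(0,1]$. Put $q_s(t)=(x^{\eta_s}(t),u^{\eta_s}(t))$. By Lemma 1 and the boundedness of $H$ and $U$, for each $t$ the curve $s\mapsto q_s(t)$ lies in $W$ and has Lipschitz constant $O(1)$. For $f=h$ or $f=r(\cdot,t,\omega)$, integration along this curve gives

$$f(q_\lambda)-f(q_0)-f_q(q_0)(q_\lambda-q_0)=\int_0^\lambda\big(f_q(q_s)-f_q(q_0)\big)\,\partial_sq_s\,ds=O(\lambda^2). \tag{4}$$

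Let $v=u^{\eta'}-u^\eta$, and let $y$ solve the linear equation

$$\dot y=h_q(q_0)(y,v),\qquad y(0)=\xi^{\eta'}-\xi^\eta,$$

whose coefficients are bounded and measurable. Put $e=x^{\eta_\lambda}-x^\eta-\lambda y$, so that

$$q_\lambda-q_0=\lambda(y,v)+(e,0).$$

Then $e(0)=0$, and (4) with $f=h$ gives $\dot e=h_x(q_0)e+O(\lambda^2)$. By Gronwall's inequality, $e=O(\lambda^2)$. Now (4) with $f=r(\cdot,t,\omega)$, integrated over $t$, gives

$$z(\eta_\lambda,\omega)-z(\eta,\omega)=\lambda\ell+O(\lambda^2),\qquad \ell=\int_0^1r_q(q_0(t),t,\omega)\,(y(t),v(t))\,dt .$$

Taking $\lambda=1$ shows that $\ell=O(1)$. By the mean value theorem,

$$\Delta_\lambda\tilde G(\eta,\eta',\omega)=G'(\zeta)\,(\ell+O(\lambda))$$

for some $\zeta\in[-R,R]$ with $\zeta-z(\eta,\omega)=O(\lambda)$. Since $G'$ is bounded and uniformly continuous on $[-R,R]$, the right side converges uniformly to $G'(z(\eta,\omega))\,\ell$ as $\lambda\downarrow0$. ∎

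Fix $p\in\{1,2\}$. For a probability measure $\mu$, define

$$\theta_\mu(\eta)=\inf_{\eta'\in H}\Big\{DJ_\mu(\eta;\eta'-\eta)+\tfrac12\|\eta'-\eta\|_{H_2}^p\Big\}, \tag{5}$$

and put $\theta=\theta_P$ and $\theta^M=\theta_{P_M}$. The customary exponent is $p=2$. Allowing both values covers the functions (14)–(15) of [1] whether or not the norm is squared. We compare $\theta_\mu$ with the following function, which involves only values of $J_\mu$:

$$\theta_{\mu,\lambda}(\eta)=\inf_{\eta'\in H}\Big\{\Delta_\lambda J_\mu(\eta,\eta')+\tfrac12\|\eta'-\eta\|_{H_2}^p\Big\}. \tag{6}$$

**Proposition 1.** Let Assumptions 1–3 hold, and let $\mu$ be any probability measure on $(\Omega,\Sigma)$.

i) The derivatives in (5) exist, and $\|\theta_\mu-\theta_{\mu,\lambda}\|_\infty\le\epsilon(\lambda)$ for $0<\lambda\le1$.

ii) The function $J_\mu$ is Lipschitz, and $\theta_\mu$ is a continuous optimality function for its minimization over $H$.

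*Proof.* Proof of i): As a uniform limit of difference quotients, $D\tilde G$ is bounded and measurable in $\omega$. Integrating (3) gives $|\Delta_\lambda J_\mu-\mathbb E^\mu[D\tilde G]|\le\epsilon(\lambda)$. Hence $DJ_\mu$ exists and equals $\mathbb E^\mu[D\tilde G]$. The expressions in braces in (5) and (6) therefore differ by at most $\epsilon(\lambda)$, and so do their infima.

Proof of ii): By Lemma 1, $J_\mu$ is $L$-Lipschitz. For fixed $\lambda$, the expression in braces in (6) is thus bounded and Lipschitz in $\eta$, uniformly in $\eta'$. So $\theta_{\mu,\lambda}$ is Lipschitz, and its uniform limit $\theta_\mu$ is continuous. The choice $\eta'=\eta$ shows that $\theta_\mu\le0$. At a local minimizer every derivative in (5) is nonnegative, so $\theta_\mu=0$ there. ∎

**Remark 1.** The infimum in (5) is attained, so it agrees with the minimum used in [1]. Indeed, by Gronwall's inequality, $\ell$ is a bounded linear functional of $\eta'-\eta$, with norm bounded independently of $\omega$. Thus (5) minimizes a continuous convex function over a closed, bounded, convex subset of a Hilbert space. We do not use this fact.

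## V. CONSISTENT APPROXIMATION OF PROBLEM $B$

**Definition 3.** [2], [1, Definition 4] Let $J^M,J$ be lower semicontinuous on $H$, and let $\theta^M,\theta$ be nonpositive and upper semicontinuous on $H$. The pairs $\{J^M,\theta^M\}_{M\in\mathbb N}$ are a *consistent approximation* to $\{J,\theta\}$ if:

i) $J^M$ epiconverges to $J$;

ii) $\limsup_M\theta^M(\eta_M)\le\theta(\eta)$ whenever $\eta_M\to\eta$ in $H$.

We can now prove the main theorem. Its last assertion is Theorem 2 of [1].

**Theorem 2.** Let Assumptions 1–3 hold. Then, almost surely,

$$\|J^M-J\|_\infty\to0\qquad\text{and}\qquad\|\theta^M-\theta\|_\infty\to0,$$

and $\{J^M,\theta^M\}_{M\in\mathbb N}$ is a consistent approximation to $\{J,\theta\}$.

*Proof.* Fix a sample sequence for which $\|J^M-J\|_\infty\to0$. By Theorem 1, almost every sequence qualifies. The quotients $\Delta_\lambda J^M$ and $\Delta_\lambda J$ differ by at most $2\|J^M-J\|_\infty/\lambda$, and hence so do $\theta_{P_M,\lambda}$ and $\theta_{P,\lambda}$. Proposition 1 i) then gives

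$$\|\theta^M-\theta\|_\infty\le2\epsilon(\lambda)+\frac2\lambda\|J^M-J\|_\infty,\qquad0<\lambda\le1. \tag{7}$$

Letting $M\to\infty$ and then $\lambda\downarrow0$ shows that $\|\theta^M-\theta\|_\infty\to0$.

By Proposition 1 ii), the functions $J^M,J,\theta^M,\theta$ are continuous, and the last two are nonpositive. Uniform convergence therefore implies that

$$J^M(\eta_M)\to J(\eta)\quad\text{and}\quad\theta^M(\eta_M)\to\theta(\eta)\qquad\text{whenever }\eta_M\to\eta\text{ in }H.$$

Both conditions of Definition 3 follow. ∎

**Remark 2.** The proof in [1] uses Lipschitz continuity of the gradients (Proposition 4 ii) and Remark 3 there). Because $G'$ is only assumed continuous, this property can fail under the stated assumptions (Example 2). The proof above covers that case, since it needs no rate for $\epsilon(\lambda)\to0$.

## VI. APPLICATION TO SEQUENCES WITHOUT ACCUMULATION POINTS

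Definition 3 concerns convergent sequences, but approximate solutions need not have a convergent subsequence. A classical example is $\dot x=u$ with $\Xi=\{0\}$, $U=[-1,1]$, $r=x^2-v^2$ and $G(z)=z$. Rapidly switching controls approach the infimum $-1$, which is not attained, so no minimizing sequence has an accumulation point in $H$. The uniform convergence in Theorem 2 still applies to such sequences.

**Corollary 1.** Let Assumptions 1–3 hold. Almost surely, $\inf_HJ^M\to\inf_HJ$, and every sequence $\{\eta_M\}\subset H$ has the following properties.

i) If $J^M(\eta_M)-\inf_HJ^M\to0$, then $J(\eta_M)\to\inf_HJ$.

ii) If $\theta^M(\eta_M)\to0$, then $\theta(\eta_M)\to0$.

*Proof.* Both $|\inf_HJ^M-\inf_HJ|$ and $|J^M(\eta_M)-J(\eta_M)|$ are at most $\|J^M-J\|_\infty$, and $|\theta^M(\eta_M)-\theta(\eta_M)|\le\|\theta^M-\theta\|_\infty$. Apply Theorem 2. ∎

If an accumulation point does exist, then by continuity it minimizes $J$ in case i) and is a zero of $\theta$ in case ii).

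## VII. CONCLUSIONS

Under Assumptions 1–3, the consistency theorem of Phelps, Royset and Gong follows from a uniform law for the objective and one estimate on difference quotients. The same argument gives uniform convergence of the optimality functions on $H$. Inequality (7) is deterministic and holds with any probability measure in place of $P_M$. Hence any scheme that approximates $P$ by probability measures, such as a quadrature rule with nonnegative weights summing to one, is consistent as soon as its objectives converge uniformly on $H$.

## APPENDIX

**Proof of Lemma 1.** Proof of i): By (1), Assumption 2 and the Cauchy–Schwarz inequality,

$$\|x^{\eta'}(t)-x^\eta(t)\|\le(1+K)\|\eta'-\eta\|_{H_2}+K\int_0^t\|x^{\eta'}(s)-x^\eta(s)\|\,ds.$$

Gronwall's inequality gives the first bound with constant $L_1=(1+K)e^K$. Assumption 3 then gives the second with constant $L_GK(L_1+1)$. Let $L$ be the larger of the two.

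Proof of ii): Let $f=h$ or $f=r(\cdot,t,\omega)$. The set $X_0$ contains every initial state with $\|\xi\|<\rho_1$, so the origin is an interior point of $W$. Since $f$ is $K$-Lipschitz, $\|f_q(0)\|\le K$. Since $f_q$ is $K$-Lipschitz, $\|f_q\|\le K(1+\operatorname{diam}W)$ on $W$. ∎

The two examples below explain comments made in the text and are not part of the proof.

**Example 1.** Let $\Omega=\{1,2,\dots\}$, $P(\{k\})=2^{-k}$, $G(z)=z$ and $r(x,v,t,k)=4^k\phi(2^kt)$, where $\phi\ge0$ is smooth, is supported in $(\frac12,1)$ and has integral one. For each $t$, at most one $k$ gives a nonzero value, so $r$ is bounded in $k$. However, $z(\eta,k)=2^k$, and so $J\equiv+\infty$.

**Example 2.** Let $n=m=1$, $\Xi=U=[-1,1]$, $h=0$, $r(x,v,t,\omega)=x$ and $G(z)=\int_0^z\min\{1,|s|^{1/2}\}\,ds$. All four assumptions of [1] hold, and $J(\xi,u)=J^M(\xi,u)=G(\xi)$. The derivative with respect to $\xi$ is $|\xi|^{1/2}$ on $\Xi$, which is not Lipschitz.

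## REFERENCES

[1] C. Phelps, J. O. Royset, and Q. Gong, "Sample average approximations in optimal control of uncertain systems," in *Proc. 52nd IEEE Conf. Decision and Control*, 2013.

[2] E. Polak, *Optimization: Algorithms and Consistent Approximations*. New York: Springer, 1997.

[3] Z. Artstein and R. J.-B. Wets, "Consistency of minimizers and the SLLN for stochastic programs," *J. Convex Anal.*, vol. 2, pp. 1–17, 1995.

[4] C. Phelps, J. O. Royset, and Q. Gong, "Optimal control of uncertain systems using sample average approximations," *SIAM J. Control Optim.*, vol. 54, pp. 1–29, 2016.

[5] O. Melnikov and J. Milz, "Convergence rates for ensemble-based solutions to optimal control of uncertain dynamical systems," arXiv:2407.18182.

[6] J. Milz and D. Walter, "Empirical risk minimization for risk-neutral composite optimal control with applications to bang-bang control," arXiv:2408.10384.

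[7] M. S. Aronna, J. M. Machado, and O. Sierra Fonseca, "Asymptotic analysis of sample average approximations for optimal control problems with uncertain dynamics," arXiv:2611.21831.

[8] A. Javeed and J. Milz, "Statistical inference for scenario-based dynamic optimization under uncertainty," arXiv:2607.14965.

[9] R. Ranga Rao, "Relations between weak and uniform convergence of measures with applications," *Ann. Math. Statist.*, vol. 33, pp. 659–680, 1962.

[10] H. Scheffé, "A useful convergence theorem for probability distributions," *Ann. Math. Statist.*, vol. 18, pp. 434–438, 1947.

[11] L. Tian and J. O. Royset, "Lipschitzian SLLNs for random functions," arXiv:2607.20411.

[12] E. Landau, "Einige Ungleichungen für zweimal differentiierbare Funktionen," *Proc. London Math. Soc.* (2), vol. 13, pp. 43–49, 1914.

[13] D. Davis and D. Drusvyatskiy, "Graphical convergence of subgradients in nonconvex optimization and learning," arXiv:1810.07590.
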